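\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\CC{{\mathcal C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}
\title{Sharp small deviations of Gaussian Gram determinants with several nondegenerate diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be an $n\times m$ matrix, $n+r-1\le m\le\infty$, with jointly Gaussian entries. Suppose that each entry on the main diagonal and on the next $r-1$ diagonals has positive conditional variance given the preceding entries. For fixed $A$ and $\eps\to0$, the probability that $\sqrt{\det AA^T}\le\eps$ is shown to be at most $(c+o(1))\eps^r|\log\eps|^{N-1}$, where $N=\sum_{i\le n}\min(i,r)$ and $c$ is explicit. The band matrix with independent centered entries attains this bound, constant included.
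\end{abstract}
\end{frontmatter}

\section{Introduction and main results.}

This note determines how far a small deviation estimate of Volodko (2012) improves when its hypothesis holds on several consecutive diagonals. Motivated by expansions for $V$-statistics, Volodko considered $n\times\infty$ Gaussian matrices $A$ whose diagonal entries have positive conditional variances. She compared $\sqrt{\det AA^T}$ with a product of $n$ independent normal variables and obtained a bound of order $\eps|\log\eps|^{n-1}$, which diagonal matrices attain. Her argument keeps only the first $n$ columns, so it gains nothing from randomness in the others.

For square matrices whose diagonal entries have bounded densities, see Friedland and Giladi (2013). Bounds of the same order as Volodko's are known for scalar multi-affine polynomials of degree $n$; see Kosov (2022), Abakumov et al.\ (2026) and the references there. Applied to a minor of $A$, they give only the first power of $\eps$. With $r$ random diagonals one expects the power $\eps^r$, as for an $n\times(n+r-1)$ matrix with i.i.d.\ entries. Such powers are studied in algebraic geometry as log canonical thresholds; for maximal minors see Docampo (2013) and Bath and Musta\c t\u a (2026). We find also the power of the logarithm and the best constant, which to our knowledge are new for $r\ge2$. Asymptotics of this precision for a different quantity, the norm of a product of Gaussian matrices, were studied by Tian (2026).

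Let $n,r\ge1$, and let $A=(\tau_{ij})$ be an $n\times m$ matrix, $n+r-1\le m\le\infty$, with real jointly Gaussian entries. Put $D(A)=\sqrt{\det AA^T}$. By the Cauchy--Binet formula, $D(A)^2$ is the sum of the squared $n\times n$ minors, and for $m=\infty$ we take this as the definition. The entries $\tau_{k,k+t-1}$, $1\le k\le n$, $1\le t\le r$, form the \emph{band}. Order all entries row by row, from left to right. Let $\sigma_{k,t}^2$ be the conditional variance of $\tau_{k,k+t-1}$ given the preceding entries. We assume that
\begin{equation}\label{hyp}
\sigma:=\prod_{k=1}^n\prod_{t=1}^r\sigma_{k,t}>0 .
\end{equation}
For $r=1$ this follows from Volodko's assumption. Put
\[
N=\sum_{i=1}^n\min(i,r),\qquad d_i=\max(r-i+1,\,1).
\]
Thus $N$ is the number of band entries in the first $n$ columns. The first result extends Volodko's comparison.

\begin{thm}
Assume \eqref{hyp}. Let $\eps>0$ and $\eps_0=\eps^r/\sigma$. Then
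\[
\P(D(A)\le\eps)\le\P\Big(\prod_{i=1}^n|Y_i|^{d_i}\prod_{j=1}^{N-n}|X_j|\le\eps_0\Big),
\]
where $Y_i\in\R^{d_i}$ and $X_j\in\R$ are independent and standard Gaussian. If $\eps_0<1$, the right side is at most $\eps_0\sum_{j=0}^{N-1}|\log\eps_0|^j/j!$.
\end{thm}

The main result shows that all $N-1$ logarithms are needed, and gives the best asymptotic constant. Define
\begin{gather*}
V_{n,r}=\prod_{1\le i\le j\le n-r}\frac{i+j+2r-2}{i+j},\\
c_{n,r}=\frac{2^N\,V_{n,r}}{r\,(N-1)!\,(2\pi)^{nr/2}}\prod_{i=1}^n\frac{\pi^{d_i/2}}{\Gamma(d_i/2)},
\end{gather*}
where an empty product equals $1$.

\begin{thm}
For every fixed Gaussian matrix $A$ satisfying \eqref{hyp},
\begin{equation}\label{upper}
\limsup_{\eps\to0}\frac{\P(D(A)\le\eps)}{\eps^r|\log\eps|^{N-1}}\le\frac{c_{n,r}}{\sigma}.
\end{equation}
If in addition the band entries are independent and centered and all other entries are zero, then
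\begin{equation}\label{band}
\P(D(A)\le\eps)\sim\frac{c_{n,r}}{\sigma}\,\eps^r|\log\eps|^{N-1},\qquad\eps\to0 .
\end{equation}
\end{thm}

We call the matrix in \eqref{band} the \emph{band matrix}. Its conditional variances do not change if one conditions on all other entries. So \eqref{upper} cannot be improved under that stronger form of \eqref{hyp} either.

\begin{rem}
The power of the logarithm is
\[
N-1=\begin{cases}r(n-1)-\binom{r-1}2,& r\le n,\\[2pt] \binom{n+1}2-1,& r\ge n.\end{cases}
\]
Each new diagonal thus gains one power of $\eps$, while the power of the logarithm grows until $r=n$ and then stays constant. For comparison, an $n\times(n+r-1)$ matrix with i.i.d.\ standard entries has $D(A)$ distributed as a product $\chi_r\chi_{r+1}\cdots\chi_{r+n-1}$ of independent factors, and there is no logarithm.
\end{rem}

\begin{rem}
We have $c_{n,1}=(2/\sqrt{2\pi})^n/(n-1)!$, which is Volodko's constant, and $c_{n,2}=2^{n-2}/(\pi^{n-1}n!\,(n-1)!)$. For $2\le r\le n$, the formula of Desainte-Catherine and Viennot (1986) (see also Krattenthaler (2010)) states that
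\begin{equation}\label{hankel}
V_{n,r}=\det\big(C_{n-r+i+j-1}\big)_{i,j=1}^{r-1},\qquad C_k=\frac1{k+1}\binom{2k}k .
\end{equation}
By Jonsson (2005), this is the number of $(r-1)$-triangulations of a convex $(n+r-1)$-gon.
\end{rem}

To prove Theorem 1.2 we find coordinates in which exactly $N-1$ integrations diverge logarithmically. On the logarithmic scale, the requirement that the entries stay bounded confines these coordinates to a polytope of volume $V_{n,r}/(N-1)!$. The band matrix fills the whole polytope.

\section{Proofs.}

Deleting the columns after the first $n+r-1$ cannot increase $D(A)$ or decrease $\sigma$, and for the band matrix it changes neither. So we assume $m=n+r-1$. We write $|\cdot|$ for the Euclidean norm and $\delta_j$ for the coordinate vectors.

\subsection{Proof of Theorem 1.1.}

Let $D_{k,s}$ be the value of $D$ for the submatrix formed by the first $k$ rows and the first $k+s-1$ columns, with $D_{0,s}=1$. It is nondecreasing in $s$, and $D_{n,r}=D(A)$.

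Fix $k$ and suppose $D_{k-1,1}>0$. Truncate the rows to $\R^{k+r-1}$. Let $E_k$ be the span of the first $k-1$ of them and let $A_k$ be the $k$th. Then
\[
\R^{k+r-1}=E_k\oplus W_k,\qquad W_k=\Span(\delta_k,\dots,\delta_{k+r-1}),
\]
and $\|f\|_k=\dist(f,E_k)$ is a Euclidean norm on $W_k$. This norm has a unique orthonormal basis $e_{k,1},\dots,e_{k,r}$ such that
\[
e_{k,t}\in p_{k,t}\,\delta_{k+t-1}+\Span(\delta_{k+t},\dots,\delta_{k+r-1}),\qquad p_{k,t}>0 .
\]
The basis depends only on the first $k-1$ rows. Let $v_k$ be the projection of $A_k$ onto $W_k$ along $E_k$, and let $x_k\in W_k$ be the vector of band entries of row $k$. We can write
\begin{equation}\label{row}
x_k=\mu_k+v_k,\qquad v_k=\sum_{t=1}^r\eta_{k,t}\,e_{k,t},
\end{equation}
where $\mu_k$ is determined by the entries preceding $\tau_{kk}$. The $\eta_{k,t}$ are the recursive residuals of regression theory (Brown et al.\ (1975)). Put $\rho_{k,s}=(\eta_{k,1}^2+\dots+\eta_{k,s}^2)^{1/2}$.

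\begin{lem}\label{vol}
For $1\le s\le r$,
\[
D_{k,s}=D_{k-1,s+1}\,\rho_{k,s},\qquad p_{k,s}=D_{k-1,s+1}/D_{k-1,s}.
\]
\end{lem}

\begin{proof}
Let $f\in\sum_tc_te_{k,t}+E_k$. Truncate $f$ and $E_k$ to the first $k+s-1$ coordinates. The distance between the truncations equals the distance from $f$ to $E_k+\Span(e_{k,t}:t>s)$, which is $(c_1^2+\dots+c_s^2)^{1/2}$. Hence the truncations of $f$ and of the first $k-1$ rows span a parallelepiped of volume $D_{k-1,s+1}(c_1^2+\dots+c_s^2)^{1/2}$. For $f=A_k$ this volume is $D_{k,s}$. For $f=e_{k,s}$, whose truncation is $p_{k,s}\delta_{k+s-1}$, it is $p_{k,s}D_{k-1,s}$.
\end{proof}

By \eqref{row}, $\xi_{k,t}:=p_{k,t}\eta_{k,t}$ differs from $\tau_{k,k+t-1}$ by a function of the preceding entries. Since $D_{k,1}=D_{k-1,1}|\xi_{k,1}|$, all $D_{k,1}$ are almost surely positive. Put
\[
q_k=\min(n-k,\,r-1),\qquad \Phi_k=D_{k,1}\cdots D_{k,q_k}\,D_{k,r}^{\,r-q_k}.
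\]
Then $\Phi_0=1$ and $\Phi_n=D(A)^r$. Fix $k\ge1$, write $q=q_k$ and $d=r-q=d_{n-k+1}$, and set
\[
U_k=\Big(\sum_{t>q}\eta_{k,t}^2\Big)^{d/2}\prod_{t>q}p_{k,t}.
\]
Lemma \ref{vol} gives $D_{k,s}\ge D_{k-1,s}|\xi_{k,s}|$. It also gives $\prod_{t>q}p_{k,t}=D_{k-1,r+1}/D_{k-1,q+1}$, so that
\[
D_{k,r}^{\,d}\ge D_{k-1,r+1}^{\,d}\Big(\sum_{t>q}\eta_{k,t}^2\Big)^{d/2}\ge D_{k-1,q+1}\,D_{k-1,r}^{\,d-1}\,U_k .
\]
Multiplying, we get $\Phi_k\ge\Phi_{k-1}|\xi_{k,1}|\cdots|\xi_{k,q}|\,U_k$. Therefore
\begin{equation}\label{prod}
D(A)^r\ge\prod_{k=1}^n|\xi_{k,1}|\cdots|\xi_{k,q_k}|\,U_k ,
\end{equation}
a product of $\sum_k(q_k+1)=N$ factors.

Condition on the entries preceding $\tau_{k,k+q}$. The vector $(\eta_{k,t})_{t>q}$ is then the image of a standard Gaussian vector $Y\in\R^d$ under an affine map with determinant $\prod_{t>q}\sigma_{k,t}/p_{k,t}$. So the event $\{U_k\le a\}$ says that $Y$ lies in an ellipsoid with the same volume as the ball $\{|y|^d\prod_{t>q}\sigma_{k,t}\le a\}$. Among sets of given volume, the centered ball has the largest Gaussian measure. Thus $U_k$ conditionally dominates $|Y|^d\prod_{t>q}\sigma_{k,t}$ in the stochastic order. In the same way, $|\xi_{k,s}|$ dominates $\sigma_{k,s}|X_1|$ given the entries preceding $\tau_{k,k+s-1}$.

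In each case the earlier factors of \eqref{prod} are determined by the entries on which we condition. As in Volodko's induction, we may replace the factors, from the last to the first, by independent copies of the variables they dominate. This gives the first assertion.

Finally, $\P(|Y|^d\le a)\le(2/\sqrt{2\pi})^da\le a$ for every $d$. So the product in the theorem dominates a product of $N$ independent uniform variables on $[0,1]$, whose distribution function is the stated sum. Theorem 1.1 is proved.

\subsection{Proof of Theorem 1.2.}

For $r=1$ the theorem follows from Theorem 1.1 and the asymptotics $\P(\prod_{j\le n}|X_j|\le\eps)\sim c_{n,1}\eps|\log\eps|^{n-1}$ (Volodko (2012), Remark 1.2). Let $r\ge2$, let $\eps$ be small, and put $L=|\log\eps|$.

Let $G$ be the event that all entries are at most $L$ in absolute value and that $D_{k,1}\ge\eps^{r+1}$ for all $k$. By the Gaussian tail bound and Theorem 1.1 for one diagonal,
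\begin{equation}\label{bad}
\P(G^c)=o(\eps^r).
\end{equation}

Each entry is an affine function of the preceding entries plus a Gaussian innovation, possibly zero, and the innovations are independent. Condition on the innovations outside the band. Each entry outside the band becomes an affine function of the band entries that precede it. The vector $x=(x_1,\dots,x_n)\in\R^{nr}$ has a conditional density bounded by
\[
f_0=(2\pi)^{-nr/2}\sigma^{-1}.
\]
We shall estimate the Lebesgue measure of $G\cap\{D(A)\le\eps\}$ in $\R^{nr}$. All constants and error terms in that estimate are independent of these affine functions.

\medskip
\emph{Step 1. Change of variables.} Define $\lambda_k$, $z_{k,s}$ for $1\le s\le r-1$, and $\gamma_k$ for $0\le k<n$, by
\[
\lambda_k=\sgn(\eta_{k,1})\,\rho_{k,r},\qquad
\sinh z_{k,s}=\frac{\eta_{k,s+1}}{\rho_{k,s}},\qquad
\gamma_k=\frac{D_{k,r+1}}{D_{k,r}}\ge1 .
\]
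Then $\cosh z_{k,s}=\rho_{k,s+1}/\rho_{k,s}$. Up to null sets, $x\mapsto\eta\mapsto(\lambda,z)$ are bijections of $\R^{nr}$. By \eqref{row} the first is triangular, with $dx=\prod p_{k,t}\,d\eta$. For the second, $\rho_{k,t}=|\lambda_k|/\prod_{s\ge t}\cosh z_{k,s}$, and so
\[
\prod_t d\eta_{k,t}=d\eta_{k,1}\prod_{s=1}^{r-1}\rho_{k,s+1}\,dz_{k,s}
=|\lambda_k|^{r-1}d\lambda_k\prod_{s=1}^{r-1}\frac{dz_{k,s}}{\cosh^sz_{k,s}} .
\]
Lemma \ref{vol} gives
\[
p_{1,t}=1,\qquad p_{k+1,r}=\gamma_k,\qquad p_{k+1,s}=p_{k,s+1}\cosh z_{k,s}\quad(s<r).
\]
Hence $\prod p_{k,t}$ is the product of the factors $(\cosh z_{k,s})^{\min(s,n-k)}$ and $\gamma_k^{\min(r,n-k)}$. The same lemma shows that $D(A)=\eps|u|$, where
\[
u=\eps^{-1}\lambda_n\prod_{k<n}|\lambda_k|\gamma_k .
\]
Since $\gamma_k$ depends only on the first $k$ rows, we may use $u$ as a coordinate in place of $\lambda_n$. This yields
\begin{equation}\label{jac}
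dx=\eps^rJ\,d\nu,\qquad J=\prod_{k<n}\gamma_k^{-(k+r-n)_+}\le1,
\end{equation}
where
\[
d\nu=|u|^{r-1}du\,\prod_{k<n}\frac{d\lambda_k}{|\lambda_k|}\,\prod_{k,s}\frac{dz_{k,s}}{(\cosh z_{k,s})^{(k+s-n)_+}} .
\]

The weight of $z_{k,s}$ is constant exactly for $(k,s)$ in the set
\[
I=\{(k,s):\ k\ge1,\ 1\le s\le r-1,\ k+s\le n\},\qquad |I|=N-n .
\]
Introduce the $N-1$ rescaled variables
\[
y_k=-L^{-1}\log|\lambda_k|\quad(k<n),\qquad b_{k,s}=L^{-1}|z_{k,s}|\quad((k,s)\in I),
\]
and put $b_{k,s}=0$ outside $I$. Let $\omega$ collect the other coordinates: the $N-1$ signs just dropped, $u\in[-1,1]$, and the $z_{k,s}$ outside $I$. On $\{D(A)\le\eps\}$ we have
\begin{equation}\label{nu}
d\nu=L^{N-1}\,dy\,db\,d\kappa(\omega),
\end{equation}
where the measure $\kappa$ does not depend on $\eps$. In row $k$ the positive exponents $k+s-n$ run through $1,\dots,d_{n-k+1}-1$. Since $\int_\R\cosh^{-j}z\,dz=\sqrt\pi\,\Gamma(j/2)/\Gamma((j+1)/2)$, the total mass of $\kappa$ is
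\[
\kappa_0=\frac{2^N}{r}\prod_{i=1}^n\frac{\pi^{d_i/2}}{\Gamma(d_i/2)} .
\]

On $G$ all $D_{k,s}$ lie in $[\eps^{r+1},\eps^{-1}]$, so $|\log\rho_{k,s}|\le(r+2)L$. Therefore $G\cap\{D(A)\le\eps\}$ is contained in
\[
\Omega=\{|u|\le1,\ \text{all }|y_k|\le2r+5,\ \text{all }b_{k,s}\le2r+5\},
\]
and $\nu(\Omega)=O(L^{N-1})$. Let $Q$ be the restriction of $\nu$ to $\Omega$, normalized to a probability. Under $Q$ the coordinates $u$, $\lambda_k$ $(k<n)$ and $z_{k,s}$ are independent. The densities of $\log|u|$, of these $\log|\lambda_k|$ and of the $z_{k,s}$ are bounded uniformly in $\eps$.

Call a subset of $\Omega$ \emph{negligible} if its $Q$-probability is $O(L^{-1/2})$. Write $X\gtrsim Y$ if $X\ge L^{-C}Y$ outside a negligible set, and $X\approx Y$ if also $Y\gtrsim X$. The constants here depend only on $n$ and $r$. The sets $\{|u|<1/L\}$ and $\{|z_{k,s}|<1/L\}$ are negligible, and so is $\{|z_{k,s}|>\log L\}$ for $(k,s)\notin I$. Hence
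\begin{equation}\label{sizes}
|u|\approx1,\qquad\cosh z_{k,s}\approx|\sinh z_{k,s}|\approx\eps^{-b_{k,s}} .
\end{equation}

\medskip
\emph{Step 2. A recursion for the bases.} Put
\[
h_{k,s}=\rho_{k,s}^{-1}\sum_{t>s}\eta_{k,t}\,e_{k,t},
\]
so that $h_{k,r}=0$. Let $\hat e_{k+1,s}$ be $e_{k+1,s}$ with its last coordinate, that of index $k+r$, deleted. The next lemma is a form of the hyperbolic rotations used to downdate a Cholesky factorization.

\begin{lem}\label{rot}
For $1\le s\le r-1$,
\begin{align*}
h_{k,s}&=e_{k,s+1}\sinh z_{k,s}+h_{k,s+1}\cosh z_{k,s}&&(k\le n),\\
\hat e_{k+1,s}&=e_{k,s+1}\cosh z_{k,s}+h_{k,s+1}\sinh z_{k,s}&&(k<n).
\end{align*}
For the band matrix the deleted coordinate is zero, $\gamma_k=1$ and $\mu_k=0$.
\end{lem}

\begin{proof}
The first identity follows from the definitions. For the second, drop the index $k$ from $e,\eta,\rho,v$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|_k$. On $W'=\Span(e_2,\dots,e_r)$ the norm $\dist(\cdot,E_k+\R A_k)$ has the inner product
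\[
\langle f,f'\rangle'=\langle f,f'\rangle-\rho_r^{-2}\langle f,v\rangle\langle f',v\rangle .
\]
Deleting the last coordinate identifies this space with the quotient of $(W_{k+1},\|\cdot\|_{k+1})$ by $\R\delta_{k+r}=\R e_{k+1,r}$. So the vectors $\hat e_{k+1,s}$, $s<r$, are orthonormal for $\langle\cdot,\cdot\rangle'$. Thus $\hat e_{k+1,s}$ is the unique unit vector in $\Span(e_{s+1},\dots,e_r)$ that is orthogonal to $e_{s+2},\dots,e_r$ and has a positive coefficient at $e_{s+1}$.

The right side of the claimed identity is
\[
f=\frac{\rho_{s+1}}{\rho_s}\,e_{s+1}+\alpha\sum_{t>s+1}\eta_te_t,\qquad\alpha=\frac{\eta_{s+1}}{\rho_s\rho_{s+1}} .
\]
We have $\langle f,v\rangle=\alpha\rho_r^2$, so $\langle f,e_t\rangle'=\langle f,e_t\rangle-\alpha\eta_t$. This vanishes for $t>s+1$ and equals $\rho_s/\rho_{s+1}$ for $t=s+1$. Hence $\langle f,f\rangle'=1$, as required.

For the band matrix, column $k+r$ vanishes in the first $k$ rows. Then $\gamma_k=1$, and orthogonality to $\delta_{k+r}$ for $\|\cdot\|_{k+1}$ is ordinary orthogonality. Also $A_k\in W_k$, so $\mu_k=0$.
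\end{proof}

In particular, $h_{k,s}$ depends only on the first $k-1$ rows and on $z_{k,s},\dots,z_{k,r-1}$. We next show that the two terms in such a rotation rarely cancel.

\begin{lem}\label{cancel}
Let $1\le t\le r$, and let $\alpha,\beta$ be almost everywhere nonzero real functions on $\Omega$. If $t<r$, assume that they do not depend on $z_{k,t}$. Then
\[
|\alpha e_{k,t}+\beta h_{k,t}|\approx\max(|\alpha e_{k,t}|,|\beta h_{k,t}|).
\]
\end{lem}

\begin{proof}
Only the lower bound for $t<r$ needs proof. Fix all coordinates except $z=z_{k,t}$. Then $e_{k,t}$ is fixed, and $h_{k,t}=f_+\exp(z)+f_-\exp(-z)$ with fixed vectors $f_\pm$. So $F(z)=|\beta h_{k,t}|^2/|\alpha e_{k,t}|^2$ satisfies $F''\ge2F\ge0$. By convexity, the set $\{|F-1|\le1/L\}$ consists of at most two intervals. On each of them $F''\ge1$, so each has length at most $4L^{-1/2}$. This set is therefore negligible. Outside it, the norms of the two terms differ by at least $1/(3L)$ times the larger one.
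\end{proof}

\emph{Step 3. The size of the rows.} Put $\theta_k=L^{-1}\log\gamma_k\ge0$ for $1\le k\le n-r$, and $\theta_k=0$ for other $k$. Define $g_{0,s}=0$ and, for $1\le k\le n$,
\begin{equation}\label{g}
\begin{aligned}
g_{k,r-1}&=b_{k,r-1}+\theta_{k-1},\\
g_{k,s}&=b_{k,s}+\max(g_{k-1,s+1},\,g_{k,s+1})\qquad(1\le s\le r-2).
\end{aligned}
\end{equation}
By downward induction on $s$, $g_{k,s}=0$ outside $I$. Thus $g$ lies in the cone $\CC\subset\R^I$ of nonnegative arrays, extended by zero outside $I$, such that
\[
g_{k,s}\ge\max(g_{k-1,s+1},\,g_{k,s+1})\qquad(1\le k\le n,\ 1\le s\le r-2).
\]

We have $|e_{1,s}|=1$ and $|e_{k,r}|=\gamma_{k-1}\ge\eps^{-\theta_{k-1}}$. Apply Lemmas \ref{rot} and \ref{cancel} and \eqref{sizes}, by induction on $k$ and downward induction on $s$. This gives
\[
|e_{k,s}|\gtrsim\eps^{-g_{k-1,s}},\qquad|h_{k,s}|\gtrsim\eps^{-g_{k,s}}\qquad(1\le s\le r-1).
\]
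Next, $v_k=\rho_{k,1}(\sgn(\lambda_k)e_{k,1}+h_{k,1})$ and $\rho_{k,1}=|\lambda_k|/\prod_s\cosh z_{k,s}$. One more use of Lemma \ref{cancel} gives $|v_k|\gtrsim|\lambda_k|\eps^{-M_k}$, where
\[
M_k=\max(g_{k-1,1},g_{k,1})-\sum_{s=1}^{r-1}b_{k,s}
=\theta_{k-1}+\sum_{s=1}^{r-1}(g_{k-1,s}-g_{k,s})_+ .
\]
The second equality comes from \eqref{g}.

Also $|x_k|\gtrsim|v_k|$. Indeed, fix all coordinates except $|\lambda_k|$, or except $|u|$ if $k=n$. Then $\mu_k$ is fixed and $|v_k|$ is proportional to the free coordinate. If $|x_k|<|v_k|/L$, then $|\mu_k|/|v_k|$ is within $1/L$ of $1$. This confines the logarithm of the free coordinate to an interval of length $O(1/L)$.

Define
\begin{gather*}
\Lambda(g)=\sum_{k=1}^n\sum_{s=1}^{r-1}(g_{k-1,s}-g_{k,s})_+,\\
w_k=y_k-M_k\quad(k<n),\qquad w_n=1-\sum_{k<n}w_k-\Lambda(g).
\end{gather*}
For $k<n$ we have $|\lambda_k|=\eps^{w_k+M_k}$. The definitions of $u$ and $J$ give
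\[
|\lambda_n|\ge J|u|\,\eps^{1-\sum_{k<n}(y_k-\theta_k)}=J|u|\,\eps^{w_n+M_n}.
\]
We conclude that
\begin{equation}\label{low}
|x_k|\gtrsim J\eps^{w_k}\qquad(1\le k\le n).
\end{equation}
For the band matrix, the last assertion of Lemma \ref{rot} makes every estimate of this step two-sided. In that case
\begin{equation}\label{two}
J=1,\qquad\theta_k=0,\qquad|x_k|\approx\eps^{w_k}\qquad(1\le k\le n).
\end{equation}

\emph{Step 4. The polytope.} Fix $\omega$ and consider the map
\[
\Psi:\ \R^{n-1}\times[0,\infty)^I\to\R^{n-1}\times\CC,\qquad(y,b)\mapsto(w_1,\dots,w_{n-1},g).
\]
Order the variables by increasing $k$. For each $k$, take the $b_{k,s}$ in decreasing order of $s$, and then $y_k$. Since $\theta_{k-1}$ is determined by the first $k-1$ rows, $\Psi$ shifts each variable by a function of the earlier ones. So $\Psi$ is injective and preserves Lebesgue measure. For the band matrix it is also onto.

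For real $a<1/n$, let $\Pi(a)$ be the subset of $\R^{n-1}\times\CC$ on which $w_1,\dots,w_n\ge a$. It is a translate of the set where $w_1+\dots+w_{n-1}+\Lambda(g)\le1-na$ in the cone $[0,\infty)^{n-1}\times\CC$. This function is homogeneous of degree one and the cone has dimension $N-1$. Hence
\begin{equation}\label{poly}
\vol\Pi(a)=\frac{(1-na)^{N-1}}{(N-1)!}\int_\CC\exp(-\Lambda(g))\,dg .
\end{equation}
The integral is evaluated in the next subsection.

\begin{lem}\label{cat}
$\displaystyle\int_\CC\exp(-\Lambda(g))\,dg=V_{n,r}$.
\end{lem}

In particular $f_0\kappa_0\vol\Pi(0)=c_{n,r}/\sigma$. Fix $0<a<1/n$.

For the upper bound, note that negligible sets and the set $\{J<1/L\}$ contribute $o(L^{N-1})$ to $\int_\Omega J\,d\nu$. On the rest of $G\cap\Omega$ we have \eqref{low}, $J\ge1/L$ and $|x_k|\le\sqrt r\,L$. For small $\eps$ these force $w_k\ge-a$ for all $k\le n$. By \eqref{jac} and \eqref{nu},
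\[
\vol\big(G\cap\{D(A)\le\eps\}\big)\le\eps^rL^{N-1}\big(\kappa_0\vol\Pi(-a)+o(1)\big).
\]
Multiply by $f_0$, average over the innovations outside the band, and add \eqref{bad}. Letting $\eps\to0$ and then $a\to0$, we obtain \eqref{upper}.

For the lower bound, let $A$ be the band matrix. Since $g_{n,s}=0$, on $\Psi^{-1}(\Pi(a))$ we have
\[
b_{k,s}\le g_{k,s}\le\Lambda(g)\le1,\qquad 0\le y_k\le w_k+\Lambda(g)\le1 .
\]
So this set, with $\omega$ arbitrary, lies in $\Omega\subset\{D(A)\le\eps\}$. Its $\nu$-measure is $L^{N-1}\kappa_0\vol\Pi(a)$. By \eqref{two}, $|x_k|\le L^C\eps^a$ on it for all $k$, apart from a negligible subset. At such points the density of $x$ is $f_0(1+o(1))$. Therefore
\[
\P(D(A)\le\eps)\ge\eps^rL^{N-1}\big(f_0\kappa_0\vol\Pi(a)-o(1)\big).
\]
Letting $\eps\to0$ and then $a\to0$, and using \eqref{upper}, we obtain \eqref{band}. This proves Theorem 1.2, given Lemma \ref{cat}.

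\subsection{Proof of Lemma \ref{cat}.}

For $n=1$ the set $I$ is empty and both sides equal $1$. For $r>n\ge2$, the cone and the function $\Lambda$ are the same as for $r=n$. So assume $2\le r\le n$. We integrate out the rows of $g$ one at a time. The determinants used for this are of a type known from interacting particle systems (Sch\"utz (1997), Warren (2007), Johansson (2010)). The letters $x,y$ now denote integration variables.

On polynomials, let $\partial$ be differentiation and put
\[
B\phi(y)=\int_0^\infty\phi(y+x)e^{-x}\,dx,\qquad T\phi(y)=\int_0^y\phi(x)\,dx+B\phi(y).
\]
Then $B$ commutes with $\partial$, and
\begin{equation}\label{ops}
B=1+B\partial,\qquad\partial T=B .
\end{equation}
For a column $\phi=(\phi_1,\dots,\phi_q)$ of polynomials put $\Delta[\phi](x)=\det\big(\phi_i^{(j-1)}(x_j)\big)_{i,j=1}^q$. We claim that, for $0\le y_1\le\dots\le y_q$,
\begin{equation}\label{step}
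\int\Delta[\phi](x)\prod_{j=1}^qe^{-(x_j-y_j)_+}\,dx=\Delta[T\phi](y).
\end{equation}
The integral is over $x_{j-1}\le x_j\le y_{j+1}$, $1\le j\le q$, with $x_0=0$ and $y_{q+1}=\infty$.

To see this, integrate over $x_q,x_{q-1},\dots,x_1$ in turn. Suppose the columns after the $j$th already have their final form. Since $x_{j-1}\le y_j\le y_{j+1}$, integration over $x_j$ turns the $j$th column into
\[
\int_{x_{j-1}}^{y_j}\phi^{(j-1)}(x)\,dx+B\phi^{(j-1)}(y_j)-e^{y_j-y_{j+1}}B\phi^{(j-1)}(y_{j+1}).
\]
The last term is absent for $j=q$. For $j<q$ it is a multiple of column $j+1$, because $B\phi^{(j-1)}=(T\phi)^{(j)}$, and it can be dropped. For $j=1$ the other two terms add up to $T\phi(y_1)$. For $j\ge2$, by \eqref{ops}, they add up to $(T\phi)^{(j-1)}(y_j)-\phi^{(j-2)}(x_{j-1})$. The subtracted vector is column $j-1$ and can also be dropped. This proves \eqref{step}.

Row $k$ of $g\in\CC$ has $q_k=\min(n-k,r-1)$ free entries. For $k\ge2$ put $q=q_{k-1}$, $x_j=g_{k-1,q+1-j}$ and $y_j=g_{k,q+1-j}$. The constraints and the factor of $\exp(-\Lambda)$ that link rows $k-1$ and $k$ are exactly those in \eqref{step}. For $k\ge n-r+2$ we have $q_k=q-1$, which means that $y_1=0$.

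The first row carries the weight $1$. This equals $\Delta[\phi]$ for $\phi_i=T^{i-1}1$, $1\le i\le r-1$, since $T^{i-1}1$ has leading term $y^{i-1}/(i-1)!$. After rows $1,\dots,n-r+1$ are integrated out, the weight is $\Delta[\psi](y)$ with
\[
\psi_i=T^{n-r+i}1,\qquad y_1=0 .
\]
Its first column is the constant $\psi(0)$. The cofactors of this column are, up to sign, determinants $\Delta$ formed from $r-2$ of the polynomials $\partial\psi_i$, so \eqref{step} applies to them. The next integration thus turns the second column into $T\partial\psi(0)$. Continuing in this way,
\begin{equation}\label{det}
\int_\CC\exp(-\Lambda(g))\,dg=\det\big((T\partial)^{j-1}\psi_i(0)\big)_{i,j=1}^{r-1}.
\end{equation}

Consider the linear functionals $\beta_j(\phi)=B^j\phi(0)$, $j\ge0$. By \eqref{ops}, $T\partial\phi=B\phi-\phi(0)$ and $BT=T+B^2$. Also $B1=1$ and $T\phi(0)=B\phi(0)$. It follows that
\begin{equation}\label{beta}
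\beta_j\circ T\partial=\beta_{j+1}-\beta_0,\qquad\beta_j\circ T=\beta_1+\dots+\beta_{j+1}.
\end{equation}
So each of $\beta_0\circ(T\partial)^j$ and $\beta_0\circ T^j$ equals $\beta_j$ plus a combination of $\beta_0,\dots,\beta_{j-1}$. By column operations we may replace $T\partial$ by $T$ in \eqref{det}. The $(i,j)$ entry becomes $(T^{n-r+i+j-1}1)(0)$.

By \eqref{beta} and $\beta_j(1)=1$, the number $(T^k1)(0)$ counts the integer sequences $j_1,\dots,j_k$ with $j_1=1$ and $1\le j_{i+1}\le j_i+1$. These are the sequences of heights of the up-steps of Dyck paths of length $2k$, so $(T^k1)(0)=C_k$. Formula \eqref{hankel} completes the proof of Lemma \ref{cat}, and with it the proof of Theorem 1.2.

\end{document}
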